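# On the near-consistency of separable losses for structured prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close a token-separable convex loss can come to Bayes consistency when predictions are made by the usual MAP decoder. With $d$ scores per token, the best worst-case excess 0-1 risk is $\Theta(1/d)$. It is attained by an explicit loss that uses a random seed drawn before training, needs no additional outputs, and satisfies a linear excess risk bound with polynomial constants. For dependency parsing of $n$ words, the excess risk of this loss is at most $2/(n-1)$ on every distribution, on average over the seed. In the worst case, that of head selection is $1/2$ and that of the structured negative log-likelihood tends to $1$.

## 1 Introduction

Taggers and parsers are often trained with token-separable losses, which can be evaluated in parallel and require no marginal inference. Corro (2023) showed that the standard ones are not Bayes consistent for named-entity recognition (NER) and dependency parsing. In contrast, the structured negative log-likelihood (NLL; Lafferty et al., 2001) is consistent whenever the data distribution is log-linear in the parts. He left open whether separable losses are suited to structured prediction.

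Exact consistency on all distributions is out of reach, since a convex loss then needs $|Y|-1$ outputs, where $Y$ is the set of structures (Ramaswamy and Agarwal, 2016). The remaining question is how much inconsistency is unavoidable, and how much of it is due to separability.

Several works bear on this question. Struminsky et al. (2018) give learning guarantees for inconsistent surrogates. Nueve et al. (2024) obtain consistency in low dimension under noise conditions, for instance when one output has probability above $1/2$. Kumoi (2026) characterizes the output codes for which product decoding is consistent. Zhang (2026) uses hashing to obtain a small "regret floor" for the Jaccard measure, a term that we borrow. Closest to our construction, Agarwal and Agarwal (2015) use quantiles as coarse estimates of a distribution. The last two methods come with their own decoders, whereas a tagger or a parser must pass its scores to the Viterbi or spanning arborescence algorithm.

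In this paper, we keep the outputs and the decoder of these systems and we find the best possible worst-case excess risk, up to universal constants. For dependency parsing of $n$ words with one score per arc, the results are as follows.

| Loss | Worst-case excess 0-1 risk |
|---|---|
| Structured NLL | at least $1-\frac{3\ln n}{n-1}$ |
| Head selection | $1/2$, optimal among convex losses without a seed |
| Best seeded token-separable convex loss | $\Theta(1/n)$ |
| Best seeded convex loss | $\Theta(1/n^2)$ |

Separability therefore costs a factor of order $n$, but it does not prevent the excess risk from vanishing. We also give a single token-separable convex loss, without a seed, that is exactly consistent whenever the most probable tree leads the others by at least $4/(n-1)$.

The upper bounds rest on moving a decoding rule inside the loss without losing convexity. The appendix shows that this can be done for every convex surrogate, every decoder and every bounded metric.

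## 2 Bayes consistency

We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max(a,0)$. A structure assigns one of $k\ge2$ labels to each of $n$ tokens, so $Y\subseteq[k]^n$. The model returns $w=(w_1,\dots,w_n)$ with $w_i\in\mathbb R^d$ and $d\ge k$. Maximum *a posteriori* (MAP) inference returns
$$\widehat y(w)\in\arg\max_{y\in Y}\ \sum_{i=1}^n w_{i,y_i}.$$
The usual architecture has $d=k$. If $d>k$, the decoder ignores the remaining outputs.

A loss $\ell(w,y)$ takes values in $[0,\infty)$, and convexity always refers to $w$. The loss is **token-separable** if
$$\ell(w,y)=\sum_{i=1}^n\ell_i(w_i,y).$$
Each term sees the scores of one token only. Its target may be computed from the whole gold structure.

We work in the pointwise setting: the input is fixed and $p$ is the conditional distribution of the output. Let $p^*=\max_y p(y)$. The *margin* of $p$ is the difference between its two largest values. The regret of a prediction $z$ and the excess surrogate risk of $w$ are
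$$\Delta(z,p)=p^*-p(z),\qquad e(w,p)=\mathbb E_{y\sim p}\,\ell(w,y)-\inf_{w'}\mathbb E_{y\sim p}\,\ell(w',y).$$

The infimum may not be attained, so we say that $z$ is *reachable* at $p$ if it is decoded from scores with arbitrarily small $e(w,p)$. We count every MAP maximizer as decoded. For a continuous loss this agrees with any tie-breaking rule, since an arbitrarily small perturbation makes a given maximizer unique.

**Definition 1.** Let $\Delta_\ell(p)$ be the largest regret of a reachable output. The loss is *Bayes consistent at $p$* if $\Delta_\ell(p)=0$. A *seeded* loss is a family $(\ell_\omega)$ indexed by a random seed $\omega$, drawn once and independently of the data. Its *floor* is
$$\sup_p\ \mathbb E_\omega\,\Delta_{\ell_\omega}(p).$$

An ordinary loss is the case of a constant seed. All decoders and seeded families are assumed measurable.

We first explain why seeds are needed. A *rectangle* consists of four distinct structures $y,y',z,z'$ with $\{y_i,y'_i\}=\{z_i,z'_i\}$ for every $i$.

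**Theorem 1.** *If $Y$ contains a rectangle, every convex loss without a seed has floor at least $1/2$ under MAP decoding.*

*Proof.* For $\theta\in[1/4,3/4]$, let $p_\theta$ give mass $1-\theta$ to $y$ and $\theta$ to $y'$. Suppose that $\Delta_\ell(p_\theta)<1/2$ for all these $\theta$. Then only $y$ and $y'$ are ever reachable. Only $y$ is reachable at $1/4$, and only $y'$ at $3/4$.

As the loss is nonnegative, the risks under $p_\theta$ and $p_{\theta'}$ differ by a factor that tends to $1$, uniformly in $w$, when $\theta'\to\theta$. Hence the set of $\theta$ at which a given output is reachable is closed. By connectedness, both $y$ and $y'$ are reachable at some $\theta$.

Take two nearly optimal score vectors that decode to $y$ and $y'$. By convexity, the segment between them is nearly optimal. It contains a point where $y$ and $y'$ have the same score. The scores of $z$ and $z'$ have the same sum as those of $y$ and $y'$, so at this point some MAP output lies outside $\{y,y'\}$. As $Y$ is finite, such an output is reachable, a contradiction. ∎

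The usual token-level cross-entropy attains this bound. Its nearly optimal softmax vectors are close to the marginals of $p$. If $p^*>1/2$, every token therefore prefers its label in the most probable structure. Otherwise every regret is at most $1/2$.

Note that a seed is not sufficient if each $\ell_i$ reads only the label $y_i$. The uniform distributions on $\{y,y'\}$ and on $\{z,z'\}$ then have the same surrogate risk, and every output has regret $1/2$ under one of them. The floor is thus at least $1/4$. Our loss reads $y_i$ and one more integer, computed once per sentence.

## 3 Quantile voting loss

We give each structure an integer fingerprint. Each token estimates $m$ evenly spaced quantiles of the fingerprint. As in Agarwal and Agarwal (2015), the number of quantiles equal to a value gives its probability up to $1/m$. The token then fits its label only on the structures whose fingerprint occurs most often among these quantiles. All tokens select the same fingerprint, so they agree on one structure without communicating. The difficulty is to perform these steps with a single convex function whose minimizers can be passed to the MAP decoder.

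**Parameters.** Let $m=d-1$. The loss depends on a fingerprint $h:Y\to[B]$, an offset $U\in(0,1)$ and a tolerance $\delta>0$. The quantile levels are $\tau_j=(j-U)/m$ for $j\in[m]$.

**Coordinates.** We read the scores of token $i$ as a pair $(q,t)\in\mathbb R^m\times\mathbb R$ through the invertible affine map
$$w_{i,a}=at-\frac{a^2}{2}+\frac{q_{a-1}}{10B},\qquad a\in[d],\quad q_0:=0.\tag{1}$$
The first two terms are largest for the label nearest to $t$. The last term stores the quantiles at a scale that will not affect decoding.

**Separable loss.** We use the pinball loss (Koenker and Bassett, 1978) and a soft vote count for each $v\in[B]$:
$$\pi_\tau(s,v)=\max\{\tau(v-s),(1-\tau)(s-v)\},\qquad S_v(q)=\frac vB+\sum_{j=1}^m\bigl(1-4(q_j-v)^2\bigr)_+.$$
The term $v/B$ breaks ties. The loss of token $i$ is
$$\ell_i(w_i,y)=\frac{8B+5}{\delta}\sum_{j=1}^m\pi_{\tau_j}\bigl(q_j,h(y)\bigr)+V_i(q,t,y),\tag{2}$$
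where
$$V_i(q,t,y)=4\|q\|_2^2+\max\Bigl\{\max_{v\in[B]}S_v(q),\ \ S_{h(y)}(q)+\frac{|t-y_i|}{kB}\Bigr\}.$$

This loss is convex. Indeed,
$$4s^2+\bigl(1-4(s-v)^2\bigr)_+=\max\{4s^2,\ 1+8vs-4v^2\},$$
so each function $4\|q\|_2^2+S_v(q)$ is convex, and $V_i$ is a maximum of convex functions.

The maximum over $v$ is attained at $B$ or at an integer nearest to some $q_j$. Given $h(y)$, the loss can therefore be evaluated by sorting, in $O(d\log d)$ arithmetic operations per token.

**Shared variant.** For comparison, we also define a non-separable loss. We concatenate the $n$ vectors $q$ given by (1) into one vector of length $m=n(d-1)$, and we use this vector in every term (2). The results of this section hold for both variants, with the same proofs.

We now fix $p$. Let $P(v)$, $F(s)$ and $F(s^-)$ be the probabilities of the events $h(y)=v$, $h(y)\le s$ and $h(y)<s$. Define
$$Q_j=\{s\in\mathbb R: F(s)\ge\tau_j-\delta,\ F(s^-)\le\tau_j+\delta\},\qquad Q=Q_1\times\dots\times Q_m.$$
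If $\delta<\tau_j<1-\delta$, then $Q_j$ is a nonempty closed interval contained in $[1,B]$.

**Lemma 1.** *Assume that $\delta<\tau_j<1-\delta$ for all $j$. Let $y^\circ\in Y$ and $v^\circ=h(y^\circ)$ satisfy:*

1. *$S_{v^\circ}(q)\ge S_v(q)+1/B$ for all $v\ne v^\circ$ and $q\in Q$;*
2. *$\beta:=2p(y^\circ)-P(v^\circ)>0$.*

*If $e(w,p)<\beta/(4kB)$, then $y^\circ$ is the unique MAP output of $w$.*

*Proof.* Let $r_i(q,t)$ be the expectation of (2), and let $\bar q$ be the projection of $q$ on $Q$.

The expected pinball loss at level $\tau_j$ has derivative $F(s)-\tau_j$ almost everywhere. This is below $-\delta$ to the left of $Q_j$ and above $\delta$ to its right. Moving from $\bar q$ to $q$ thus increases the expectation of the first term of (2) by at least $(8B+5)\|q-\bar q\|_1$.

The same move decreases $4\|q\|_2^2$ by at most $8B\|q-\bar q\|_1$, by convexity. Each $S_v$ is $4$-Lipschitz for $\|\cdot\|_1$. Hence
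$$r_i(q,t)\ge r_i(\bar q,t)+\|q-\bar q\|_1.$$

By the first assumption,
$$V_i(\bar q,t,y)=4\|\bar q\|_2^2+S_{v^\circ}(\bar q)+\Bigl(\frac{|t-y_i|}{kB}-S_{v^\circ}(\bar q)+S_{h(y)}(\bar q)\Bigr)_+.$$
If $h(y)\neq v^\circ$, the last term is nonnegative and vanishes at $t=y^\circ_i$. If $h(y)=v^\circ$, it equals $|t-y_i|/(kB)$. Moving from $y_i^\circ$ to $t$ increases this term by $|t-y^\circ_i|/(kB)$ when $y=y^\circ$. It decreases it by at most the same amount for the other structures with fingerprint $v^\circ$, whose total mass is $P(v^\circ)-p(y^\circ)$. Therefore
$$r_i(q,t)-r_i(\bar q,y^\circ_i)\ \ge\ \|q-\bar q\|_1+\frac{\beta}{kB}\,|t-y^\circ_i|.$$

The sum over $i$ of the left-hand sides is at most $e(w,p)$. So every token has $\|q-\bar q\|_1<1$ and $|t-y_i^\circ|<1/4$. The last term of (1) then lies in $[0,1/5]$. The first two terms equal $t^2/2-(a-t)^2/2$, which favors $a=y^\circ_i$ over every other label by more than $1/4$. Each token strictly prefers its label in $y^\circ$, and $y^\circ\in Y$. ∎

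**Seed.** We draw $U$ uniformly in $(0,1)$, as in systematic sampling (Madow, 1949). Independently, we draw an integer $\rho_{i,a}$ uniformly in $[16m^2]$ for each token $i$ and label $a$. We set
$$h(y)=\sum_{i=1}^n\rho_{i,y_i},\qquad B=16nm^2,\qquad\delta=\frac1{8m^2(B+1)}.$$

**Theorem 2.** *For every $Y$, every distribution $p$ and all scores $w$, which may depend on the seed,*
$$\mathbb E_\omega\,\Delta(\widehat y(w),p)\ \le\ \frac2m+256\,nkm^3\ \mathbb E_\omega\,e(w,p).$$
*In particular, the separable loss has floor at most $2/(d-1)$, and the shared variant has floor at most $2/(n(d-1))$.*

*Proof.* Let $c_v$ be the number of levels $\tau_j$ in $(F(v-1),F(v)]$. Then $c_v\le mP(v)+1$ and $\mathbb E[c_v\mid h]=mP(v)$. Let $v^\circ$ maximize $c_v+v/B$. It also maximizes $c_v$, so $P(v^\circ)>0$. If $y^*$ is a most probable structure, then $mP(v^\circ)\ge c_{h(y^*)}-1$, and hence
$$\mathbb E\,P(v^\circ)\ge p^*-\frac1m.\tag{3}$$

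Let $y^\circ$ be a most probable structure among those with fingerprint $v^\circ$, and let $\eta=P(v^\circ)-p(y^\circ)$. We have
$$\sum_{y\ne y'}p(y)p(y')\,\mathbf 1[h(y)=h(y')]\ \ge\ P(v^\circ)^2-p(y^\circ)P(v^\circ)\ \ge\ \eta^2.$$
Two distinct structures have the same fingerprint with probability at most $1/(16m^2)$. By Jensen's inequality,
$$\mathbb E\,\eta\le\frac1{4m}.\tag{4}$$

Call the seed *bad* if $|\tau_j-F(v)|\le\delta$ for some $j\in[m]$ and $v\in\{0,\dots,B\}$. For fixed $h$ and $v$, this has probability at most $2m\delta$. Thus
$$\Pr(\text{bad})\le\frac1{4m}.\tag{5}$$
If the seed is not bad, then $\delta<\tau_j<1-\delta$, and $Q_j=\{v\}$ for the integer $v$ with $F(v-1)<\tau_j<F(v)$. At the unique point of $Q$ we have $S_v=c_v+v/B$. These numbers are distinct multiples of $1/B$, so the first condition of Lemma 1 holds.

Let $\beta=2p(y^\circ)-P(v^\circ)=P(v^\circ)-2\eta$. We claim that, for every seed,
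$$\Delta(\widehat y(w),p)\le\Bigl(p^*-\beta+\frac1{4m}\Bigr)+\mathbf 1[\text{bad}]+16mkB\,e(w,p).\tag{6}$$
The first term on the right is at least $p^*-p(y^\circ)\ge0$. So (6) holds if one of the other two terms is at least $1$. It also holds if $\beta<1/(4m)$, since the first term then exceeds $p^*$. In the remaining case, Lemma 1 gives $\widehat y(w)=y^\circ$, and (6) follows.

Taking expectations in (6) and using (3), (4) and (5), the constant term is at most $\frac1m+\frac2{4m}+\frac1{4m}+\frac1{4m}=\frac2m$. Finally, $16mkB=256\,nkm^3$. ∎

Note that the bound is linear, so it can be integrated over inputs. It then bounds the excess 0-1 risk of any model by its excess surrogate risk. All coefficients in (1) and (2) are polynomial in $n$ and $d$, so no exponential factor is hidden in the scale of the loss.

Under a margin condition, the seed can be removed.

**Theorem 3.** *Let $h$ be injective with $B=k^n$, for instance by reading $y$ as a number in base $k$. Let $U=1/2$ and $\delta=1/(8m)$. The resulting loss is Bayes consistent at every distribution with margin at least $4/m$.*

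*Proof.* We apply Lemma 1 to the most probable structure $y^\circ$. We have $\delta<\tau_j<1-\delta$ and $\beta=p^*>0$, so only the first condition needs to be checked. Let $q\in Q$.

If $|q_j-v|<1/2$, then $F(v-1)\le F(q_j^-)\le\tau_j+\delta$ and $F(v)\ge F(q_j)\ge\tau_j-\delta$. Thus $\tau_j$ lies in a fixed interval of length $P(v)+2\delta$. At most $m(P(v)+2\delta)+1$ indices therefore contribute to $S_v(q)$, each by at most $1$.

On the other hand, $q_j=v^\circ$ whenever $F(v^\circ-1)+\delta<\tau_j<F(v^\circ)-\delta$. This holds for at least $m(p^*-2\delta)-1$ indices. The tie-breaking terms differ by less than $1$. For $v\ne v^\circ$ we obtain
$$S_{v^\circ}(q)-S_v(q)\ge m\bigl(p^*-P(v)\bigr)-4m\delta-3\ge\frac12\ge\frac1B.\qquad∎$$

## 4 Lower bounds

Lower bounds for convex losses usually exploit the fact that the distributions sharing a minimizer contain large affine pieces (Ramaswamy and Agarwal, 2016). This produces a bad distribution that depends on the loss, which a seed may avoid. We therefore need one random distribution on which every convex loss fails with constant probability. We obtain it by integrating over the affine pieces, with the change of variables that underlies exact densities of M-estimators (Skovgaard, 1990).

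Let $C_0=1260\cdot128^2$ and $c_0=e^{-41}/4$. We have not tried to optimize these constants.

**Lemma 2.** *Let $N\ge C_0D$ and let $f_1,\dots,f_N:\mathbb R^D\to[0,\infty)$ be convex. Let $A_1,\dots,A_N$ be Borel subsets of $\mathbb R^D$ such that each point lies in at least $N/2$ of them. Let $X\in(0,1)^N$ have independent $\mathrm{Beta}(5,5)$ coordinates, let $J$ be independent and uniform in $[N]$, and let $Z=X+2\mathbf e_J$, where $\mathbf e_J$ is a standard basis vector. With probability at least $c_0$, the function $\sum_jZ_jf_j$ has a minimizing sequence contained in $A_J$.*

*Proof.* **Smoothing.** Let $\sigma\in\{1,\frac12,\frac13,\dots\}$, and let $\kappa_\sigma$ be a smooth even probability density supported in the ball of radius $\sigma$. For vectors $b_1,\dots,b_N\in\mathbb R^D$, set
$$g_j(w)=(f_j*\kappa_\sigma)(w)+\sigma\|w-b_j\|_2^2.$$
These functions are smooth and strongly convex. For $x\in(0,\infty)^N$, let $W_\sigma(x)$ be the minimizer of $\sum_jx_jg_j$. Let $G(w)$ be the $D\times N$ matrix with columns $\nabla g_j(w)$. Then $W_\sigma(x)=w$ if and only if $G(w)x=0$.

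For fixed $x$, the minimizer depends on $b$ only through $\sum_jx_jb_j$. When $b$ varies with this sum fixed, $G(W_\sigma(x))$ runs affinely and bijectively over the matrices that annihilate $x$. Almost all of them have rank $D$, since $N>D$. By Fubini's theorem, we can fix $b$ so that, for every $\sigma$, the matrix $G(W_\sigma(x))$ has rank $D$ for almost every $x$.

Jensen's inequality gives $g_j\ge f_j$, and $g_j\to f_j$ pointwise as $\sigma\to0$. Hence $W_\sigma(x)$ is a minimizing sequence for $\sum_jx_jf_j$. It suffices to prove that
$$\Pr\bigl(W_\sigma(Z)\in A_J\bigr)\ge c_0$$
for each $\sigma$, because this event then occurs for infinitely many $\sigma$ with probability at least $c_0$. We fix $\sigma$ and write $W=W_\sigma$.

**Decomposition.** By the implicit function theorem, the differential of $W$ at $x$ is $-H^{-1}G(w)$, where $w=W(x)$ and $H=\sum_jx_j\nabla^2g_j(w)$. Its normal Jacobian is $\sqrt{\det GG^\top}/\det H$, which is positive almost everywhere.

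Write each Hessian as a sum of positive semidefinite matrices of rank one. The Cauchy–Binet formula then gives
$$\det H=\sum_{|\alpha|=D}\gamma_\alpha(w)\,x^\alpha,\qquad\gamma_\alpha(w)\ge0,$$
where $\alpha$ ranges over multi-indices.

Let $\nu_{w,\alpha}$ be the measure on $\ker G(w)\cap(0,\infty)^N$ whose density with respect to surface measure is $\gamma_\alpha(w)x^\alpha/\sqrt{\det GG^\top}$. We set $\nu_{w,\alpha}=0$ if $G(w)$ has rank below $D$. The coarea formula (Federer, 1969, §3.2) states that, for every Borel function $\Psi\ge0$,
$$\int_{(0,\infty)^N}\Psi(x)\,dx=\sum_\alpha\int_{\mathbb R^D}\int\Psi(x)\,\nu_{w,\alpha}(dx)\,dw.\tag{7}$$

The density of $\nu_{w,\alpha}$ is constant along the subspace
$$\{v\in\ker G(w):v_j=0\text{ whenever }\alpha_j>0\}.$$
Let $\Pi=\Pi_{w,\alpha}$ be the orthogonal projection on the orthogonal complement of this subspace. Its rank is at most $2D$.

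Let $\Phi$ be the density of $X$. By (7), $\Phi(x)\,\nu_{w,\alpha}(dx)\,dw$ is a probability distribution on triples $(x,w,\alpha)$, under which $x$ has the law of $X$. We add an independent uniform index $J$ and denote the expectation by $\mathbb E^\circ$.

Given $J$, the density of $Z$ is $\Phi(z-2\mathbf e_J)$. We apply (7) to this density and substitute $z=x+2(\mathbf e_J-\Pi\mathbf e_J)$ in the inner integral. Put $u=-2\Pi\mathbf e_J$. If $\Phi(x)>0$ and $\Phi(x+u)>0$, then $x$ and $z$ both have positive coordinates, and $\nu_{w,\alpha}$ has the same density at both points. Discarding the other points gives
$$\Pr\bigl(W(Z)\in A_J\bigr)\ \ge\ \mathbb E^\circ\Bigl[\mathbf 1[w\in A_J]\,\frac{\Phi(x+u)}{\Phi(x)}\Bigr].\tag{8}$$

**Density ratio.** On $(0,1)^N$ we have $\Phi(x)=\prod_j630\,x_j^4(1-x_j)^4$. Let
$$a_j=\frac1{x_j}+\frac1{1-x_j},\qquad s_j=\frac4{x_j}-\frac4{1-x_j},\qquad T=\sum_ja_j^2u_j^2.$$
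Beta integrals give $\mathbb E^\circ a_j^4=630$ and $\mathbb E^\circ s_j^2=48$. We average first over $J$, using $\sum_J\Pi_{jJ}^2=\Pi_{jj}$. Since $\sum_j\Pi_{jj}^2\le2D$, the Cauchy–Schwarz inequality yields
$$\mathbb E^\circ T=\frac4N\,\mathbb E^\circ\sum_ja_j^2\Pi_{jj}\le\frac4N\sqrt{630N\cdot2D}\le\frac1{32}.$$
Similarly,
$$\mathbb E^\circ\langle s,u\rangle^2=\frac4N\,\mathbb E^\circ\|\Pi s\|_2^2\le\frac4N\,\mathbb E^\circ\|s\|_2^2=192.$$

By Markov's inequality, the events $T>1/4$ and $\langle s,u\rangle<-40$ each have probability at most $1/8$. The event $w\in A_J$ has probability at least $1/2$. Thus, with probability at least $1/4$, we have $w\in A_J$, $T\le1/4$ and $\langle s,u\rangle\ge-40$.

On this event, $|u_j|/x_j$ and $|u_j|/(1-x_j)$ are at most $1/2$. The inequality $\ln(1+\lambda)\ge\lambda-\lambda^2$ holds for $|\lambda|\le1/2$, so
$$\ln\frac{\Phi(x+u)}{\Phi(x)}\ge\langle s,u\rangle-4T\ge-41.$$
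The right-hand side of (8) is therefore at least $c_0$. ∎

We say that $Y$ *has $M$ swaps* if there are a token $i$, two labels $a\neq b$, and $M$ pairs of structures that differ only at token $i$, where they take the labels $a$ and $b$.

**Theorem 4.** *Let $c=c_0/(C_0+2)$.*

1. *If $|Y|\ge C_0D$, every seeded convex loss with $D$ outputs in total has floor at least $c/D$, whatever the decoder.*
2. *If $Y$ has $C_0d/2$ swaps, every seeded token-separable convex loss with $d$ outputs per token has floor at least $c/d$ under MAP decoding.*

*Proof.* In the second case, set $D=d$. Let $N=C_0D$. Choose distinct structures $y^1,\dots,y^N$, which in the second case are the members of $N/2$ swaps. With $Z$ as in Lemma 2, define a random distribution by
$$p(y^j)=Z_j\Big/\sum_lZ_l.$$
Its most probable structure is $y^J$, and its margin is at least $1/(N+2)$.

Fix the seed. In the first case, apply Lemma 2 to $f_j=\ell(\cdot,y^j)$, with $A_j$ the set of scores that are not decoded to $y^j$. Each point lies in at least $N-1$ of these sets.

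In the second case, apply it to $f_j=\ell_i(\cdot,y^j)$, where $i$ is the token of the swaps. Let $A_j=\{w_i:w_{i,a}\le w_{i,b}\}$ if $y^j_i=a$, and reverse the inequality if $y^j_i=b$. Each point lies in at least $N/2$ of these sets. By separability, a minimizing sequence for token $i$ extends to one for the whole loss. If $w_i\in A_J$, the partner of $y^J$ scores at least as much as $y^J$, so some MAP output differs from $y^J$.

In both cases, an output other than $y^J$ is reachable with probability at least $c_0$. Hence
$$\mathbb E_p\,\Delta_{\ell_\omega}(p)\ge\frac{c_0}{N+2}\ge\frac cD$$
for every seed. The law of $p$ does not depend on the seed, so exchanging the two expectations concludes the proof. ∎

Note that the distributions used in the second case have margin $\Omega(1/d)$. The margin required in Theorem 3 is therefore optimal up to a constant factor.

## 5 Named-entity recognition

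**Problem definition.** We consider BIO tagging with $L\ge1$ mention types, so $k=2L+1$. An inside tag must follow a begin or inside tag of the same type. MAP inference is performed by the Viterbi algorithm.

**Theorem 5.** *Let $d\ge k$ and $2^n\ge C_0nd$. For BIO tagging with $d$ outputs per token and MAP decoding, the optimal floor is $\Theta(1/d)$ among seeded token-separable convex losses, and $\Theta(1/(nd))$ among all seeded convex losses. The implied constants are universal.*

*Proof.* Every sequence made of the outside tag and one fixed begin tag is valid. Hence $|Y|\ge2^n$ and $Y$ has $2^{n-1}$ swaps. Theorem 4 gives the lower bounds and Theorem 2 gives the upper bounds. ∎

With one mention type and three scores per token, the floor of separable losses is thus bounded away from zero, while the shared variant has floor at most $1/n$. A separable loss with floor $\varepsilon$ needs $\Theta(1/\varepsilon)$ outputs per token on long sentences, and this number does not grow with their length. Large tag sets provide these outputs already. With $18$ mention types and no additional output, Theorem 2 gives a floor of at most $1/18$, against $1/2$ for the token-level cross-entropy.

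## 6 Syntactic dependency parsing

**Problem definition.** The label of a word is its head, chosen among the root $0$ and the other $n-1$ words. We keep one score per arc, so $d=k=n$. The set $Y$ consists of the spanning arborescences rooted at $0$. The results below hold with or without the single-root constraint.

**Theorem 6.** *As $n\to\infty$, the optimal floor for dependency parsing under MAP decoding is $\Theta(1/n)$ among seeded token-separable convex losses, and $\Theta(1/n^2)$ among all seeded convex losses. For $n\ge4$, the head selection loss (Zhang et al., 2017) has floor $1/2$, which is optimal among convex losses without a seed.*

*Proof.* There are $(n-1)^{n-2}$ single-root trees on the first $n-1$ words. Attaching word $n$ to word $1$ or to word $2$ turns each of them into a swap. Theorems 2 and 4 give the first claim.

For the second claim, fix the arcs $0\to1\to2$, let each of words $3$ and $4$ choose its head in $\{1,2\}$, and attach the remaining words to word $1$. These four trees form a rectangle, so Theorem 1 and the remark following it apply. ∎

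**Structured NLL.** Write $\mathrm{sc}_w(y)=\sum_iw_{i,y_i}$. The NLL loss is
$$-\mathrm{sc}_w(y)+\ln\sum_{y'\in Y}\exp\mathrm{sc}_w(y').$$
Nowak-Vila et al. (2019) observed that it is not consistent in general under MAP decoding. We show that it can fail even when the data is almost deterministic.

**Theorem 7.** *Let $n\ge7$ and $\varepsilon=\ln n/(n-1)$. There is a distribution under which one tree has probability $1-2\varepsilon$, while the NLL loss reaches a tree of probability $\varepsilon$ that shares no arc with it. The floor of the NLL loss is therefore at least $1-3\varepsilon$.*

*Proof.* Let $p$ be the following distribution.

| Tree | Arcs | Probability |
|---|---|---|
| $\mathbf a$ | $0\to n$, and $n\to i$ for all $i\in[n-1]$ | $1-2\varepsilon$ |
| $\mathbf b$ | $0\to n\to1\to2\to\dots\to n-1$ | $\varepsilon$ |
| $\mathbf c$ | $0\to1\to2\to\dots\to n$ | $\varepsilon$ |

Let $Y_0$ be the set of single-root trees that use only arcs from this table. If such a tree contains $0\to n$, then it contains $n\to1$, and each word $i\in\{2,\dots,n-1\}$ freely chooses its head in $\{i-1,n\}$. If it contains $0\to1$, then it contains $n-1\to n$. It then contains no arc $n\to i$, as the one with the largest $i$ would close a cycle. So it equals $\mathbf c$.

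Define $p'$ on $Y_0$ as follows. With probability $\varepsilon$, output $\mathbf c$. Otherwise, use the arcs $0\to n\to1$, and let each word $i\in\{2,\dots,n-1\}$ independently choose the head $n$ with probability $\theta=(1-2\varepsilon)/(1-\varepsilon)$, and the head $i-1$ with probability $1-\theta$. The distributions $p$ and $p'$ have the same arc marginals, so they define the same NLL risk.

On $Y_0$, the distribution $p'$ is log-linear in the arcs. Indeed, give the score $\ln(\theta/(1-\theta))$ to the arcs $n\to i$ with $2\le i\le n-1$, choose the score of $0\to1$ so that $\mathbf c$ has mass $\varepsilon$, and give the score $0$ to the other arcs.

Now subtract $M$ from the score of every root arc, and a further $M$ from that of every arc absent from the table. Trees in $Y_0$ lose $M$, and all other trees lose at least $2M$. As $M\to\infty$, the model distribution tends to $p'$, and the risk tends to its lower bound, the entropy of $p'$. Hence the most probable tree under $p'$ is reachable at $p$.

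Since $\varepsilon\le1/3$, we have $1/2\le\theta\le1-\varepsilon$. Under $p'$, every tree other than $\mathbf c$ has probability at most
$$(1-\varepsilon)\theta^{n-2}\le e^{-\varepsilon(n-1)}=\frac1n<\varepsilon.$$
Thus $\mathbf c$ is reachable, and it shares no arc with $\mathbf a$. ∎

For large $n$, both head selection and the loss of Theorem 3 are Bayes consistent at this distribution.

## 7 Conclusion

We showed that the unavoidable inconsistency of token-separable convex losses is inversely proportional to the number of scores per token, and that this rate is attained without changing the decoder. Giving up separability gains a factor of the order of the sentence length, and no more. The structured NLL does not realize this gain: in dependency parsing, its worst case is worse than that of head selection.

It remains to find the optimal constants, and to determine whether the same rate can be obtained with targets that are easier to learn than a fingerprint.

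## Limitations

Our analysis assumes that the model can produce any scores on any input, and it may not reflect the behavior of restricted model classes (Long and Servedio, 2013). A network may find it hard to predict the quantiles accurately, and we report no experiments.

The guarantee of Theorem 2 is an average over the seed, as Theorem 1 requires. It is additive, so it is uninformative when $p^*\le2/m$. In particular, we do not claim exact consistency on log-linear distributions of small margin, where the NLL is consistent.

The coefficients in Theorem 3 have polynomial bit length but exponential magnitude. The constant in Theorem 4 is very small, so that theorem establishes a rate and not a useful numerical bound.

## A Separable losses for other metrics and decoders

In this appendix, the 0-1 loss is replaced by an arbitrary cost $Y\times Y\to[0,1]$, for instance one minus the sentence-level F-measure. The regret $\Delta(z,p)$ is the expected cost of $z$ minus the smallest expected cost. The floor is defined as before.

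**Theorem 8.** *Let $\mathcal L$ be a convex loss on $\mathbb R^D$ without a seed, and suppose that it has floor $\varepsilon$ under some decoder $\psi:\mathbb R^D\to Y$. For every $\xi\in(0,1)$ and $d\ge\max(k,D+1)$, there is a seeded token-separable convex loss with $d$ outputs per token whose floor under MAP decoding is at most $\varepsilon+\xi$.*

*Proof.* By adding unused coordinates, we may assume that $D=d-1$. Let $R(p)$ be the optimal risk of $\mathcal L$, and let $e_{\mathcal L}$ be its excess risk.

**A uniform tolerance.** The function $R$ is upper semicontinuous, as an infimum of linear functions. If $p_l\to p$, then $p\le(1+o(1))p_l$ coordinatewise. Since $\mathcal L\ge0$, it follows that $R$ is continuous, and that $e_{\mathcal L}(q_l,p_l)\to0$ implies $e_{\mathcal L}(q_l,p)\to0$.

There is therefore $\zeta>0$ such that, for all $q$ and $p$,
$$e_{\mathcal L}(q,p)\le\zeta\ \Longrightarrow\ \Delta(\psi(q),p)\le\varepsilon+\xi/2.\tag{9}$$
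Otherwise, we could extract a sequence of counterexamples with vanishing excess risk, $p_l\to p$ and $\psi(q_l)$ constant. This would give an output reachable at $p$ with regret above $\varepsilon$.

**Regularization.** Let $q(p)$ minimize the risk of $\mathcal L_\sigma=\mathcal L+\sigma\|q\|_2^2$. The optimal risk of $\mathcal L_\sigma$ is continuous in $p$ and decreases to $R(p)$ as $\sigma\to0$. By Dini's theorem, we can fix $\sigma>0$ such that $e_{\mathcal L}(q(p),p)\le\zeta/2$ for all $p$.

The points $q(p)$ form a bounded set, and $\mathcal L$ is Lipschitz on bounded sets. After rescaling the coordinates, which changes the value of $\sigma$, we may assume that $e_{\mathcal L}(q,p)\le\zeta$ whenever $\|q-q(p)\|_\infty\le1$. Choose $B\ge1+\sup_p\|q(p)\|_\infty$.

**Separable loss.** The seed is a uniform vector $\omega\in[0,1)^D$. Let $\Gamma=(\omega+\mathbb Z^D)\cap[-B,B]^D$ and $\delta=\xi/(8D)$. In the coordinates (1), define
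$$\ell_i(w_i,y)=\Lambda\,\mathcal L_\sigma(q,y)+\max_{g\in\Gamma}\Bigl\{|t-\psi(g)_i|+\frac k\delta\bigl(2\langle g,q\rangle-\|g\|_2^2\bigr)\Bigr\}.$$
The maximum is convex, and it is $K$-Lipschitz in $q$ with $K=2kB\sqrt D/\delta$. We take $\Lambda=(K+1)/(\sigma\delta)$. The loss is then convex and bounded below, and we add a constant to make it nonnegative.

Fix $p$. With probability at least $1-4D\delta=1-\xi/2$, some $g^\circ\in\Gamma$ satisfies $\|g^\circ-q(p)\|_\infty\le1/2-2\delta$. Assume that this holds.

If $\lambda=\|q-q(p)\|_2\ge\delta$, replacing $q$ by $q(p)$ lowers the risk of the token by at least $\Lambda\sigma\lambda^2-K\lambda\ge\delta$. Scores with excess risk below $\delta$ therefore satisfy $\lambda<\delta$. In particular, $\|q\|_\infty\le B$ and $\|q-g^\circ\|_\infty\le1/2-\delta$.

For such $q$ and every other $g\in\Gamma$, we have $\|q-g\|_2^2-\|q-g^\circ\|_2^2\ge2\delta$. The terms $|t-\psi(g)_i|$ differ by less than $k$, so the maximum is attained at $g^\circ$ for every $t$. The risk of the token is thus a function of $q$ plus $|t-\psi(g^\circ)_i|$.

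Consequently, scores with small enough excess risk satisfy $|t-\psi(g^\circ)_i|<1/4$ at every token. The last term of (1) varies by at most $1/5$ between labels. As in Lemma 1, the unique MAP output is $\psi(g^\circ)$, whose regret is at most $\varepsilon+\xi/2$ by (9). The remaining seeds contribute at most $\xi/2$. ∎

For example, a cost matrix of rank $D$ has a consistent least-squares surrogate with $D$ outputs (Ramaswamy et al., 2013). It therefore has token-separable convex losses with arbitrarily small floor under MAP decoding, using $\max(k,D+1)$ outputs per token. Unlike Theorem 2, this general construction comes with no bound on evaluation time.
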